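# On the worst-case error of Ritz values of a non-Hermitian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a subspace $\mathcal W$ of dimension $p$ make an angle of sine $\epsilon$ with an eigenspace of a matrix $A$. Jia and Stewart showed that the corresponding eigenvalues have Ritz approximations with error $O(\epsilon^{1/p})$. For Hermitian $A$ the error is $O(\epsilon)$ for every $p$. This paper determines what lies between these two results. The error is bounded by an explicit function of $\epsilon$, $p$, $\|A\|$, and the singular values of the skew-Hermitian part of $A$. For a single eigenvalue and $p\ge2$, the bound is best possible up to an absolute constant for every singular value sequence that a real matrix can have. For a fixed real operator whose skew part is compact and of rank greater than two, and a real eigenvalue with essential spectrum on both sides, we find the order of the worst error over all dimensions. When the skew part is of trace class, this order is $1/\log(1/\epsilon)$. We also characterize exactly the Ritz values that are compatible with a bound $\|A\|\le1$, an eigenvalue in the open unit disk, and a given angle.

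## 1. Introduction

Projection methods for large eigenvalue problems have two stages. The first builds a subspace $\mathcal W$ that nearly contains an eigenspace $\mathcal X$ of the matrix $A$. The second recovers eigenvalues from $\mathcal W$, usually by the Rayleigh–Ritz procedure:

1. Choose an orthonormal basis $W$ of $\mathcal W$.
2. Form the Rayleigh quotient $B=W^HAW$.
3. Compute the eigenvalues of $B$, which are called Ritz values.

Let $p=\dim\mathcal W$ and $\epsilon=\sin\angle(\mathcal X,\mathcal W)$. Jia and Stewart [6] proved, with no hypothesis on $B$, that the eigenvalues belonging to $\mathcal X$ are approximated by Ritz values with error $O(\|A\|\epsilon^{1/p})$. Their convergence theorem for refined Ritz vectors rests on this fact. The exponent cannot be improved in general; an example is given by Shao [11], who restores linear convergence by randomizing the procedure.

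This bound carries no information once $p$ exceeds $\log(1/\epsilon)$, as it commonly does. Yet for Hermitian $A$ the error is $O(\|A\|\epsilon)$ however large $p$ is. It is natural to ask how the one behavior turns into the other. *If the skew-Hermitian part of $A$ is small, or has low rank, or has decaying singular values, how large can the error in the Ritz values be?*

The main contribution of this paper is an answer that is sharp in all these parameters at once. Let $s_1\ge s_2\ge\cdots$ bound the singular values of $(A-A^H)/2$, let $\tau=\|A\|\epsilon/\sqrt{1-\epsilon^2}$, and set

$$
\sigma_k=\frac1k\sum_{j=1}^k s_j+\sum_{j=k+1}^p\frac{s_j}{j},
\qquad
\Phi(\tau)=\max_{1\le k\le p}\ \tau^{1/k}\sigma_k^{1-1/k}.
\tag{1.1}
$$

We will show that the error in a single eigenvalue is at most an absolute constant times $\min\{\|A\|,\Phi(\tau)\}$. For $p\ge2$ and every sequence $s$ that can occur for a real matrix, this bound is attained up to an absolute constant, and at a simple, well separated eigenvalue. For example, if $A$ is a symmetric matrix plus a matrix of rank one, both of moderate norm, the worst error has order $\epsilon^{1/p}/p$ for $p\le\log(1/\epsilon)$ and order $1/\log(1/\epsilon)$ for all larger $p$. Such slow convergence is not confined to specially built matrices. The same formula gives the worst-case rate for every real operator satisfying the hypotheses of Theorem 8.1.

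The closest earlier work is in perturbation theory. Our upper bound follows Henrici's plan [5] of estimating a resolvent through the Schur form. This plan was carried over to classes of operators by Gil' [2], Pokrzywa [10], Bandtlow [1], and Güven and Bandtlow [4], and logarithmic upper bounds for skew parts in a Schatten class can be drawn from that literature. Kahan [7] found the factor $\log p$ that affects nearly Hermitian matrices, and Pokrzywa [9] treated a prescribed skew part. The condition $\sum s_j/j<\infty$, which keeps $\sigma_k$ bounded in $p$, is Matsaev's (see [3]). The qualitative convergence of spectra of compressions with compact skew part was studied by Pokrzywa [8]. What is new here is the size of the error: its joint dependence on $\epsilon$, $p$, and an arbitrary sequence $s$, together with matching lower bounds.

Sections 2 and 3 collect background and notation. In Section 4 we solve the problem exactly when only $\|A\|$ is known. The upper bound is proved in Section 5. Section 6 constructs two families of matrices, which give the lower bounds for matrices in Section 7 and for a fixed operator in Section 8. We end with a short discussion.

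## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Lambda(B)$ for the multiset of eigenvalues of $B$, and
$$\operatorname{sk}B=(B-B^H)/2$$
for its skew part. The singular values of $B$, in decreasing order and continued by zeros, are $s_j(B)$. We will often use the inequality
$$s_{i+j-1}(F+G)\le s_i(F)+s_j(G).\tag{2.1}$$
Until Section 8, the letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Throughout, $s=(s_j)$ is a nonincreasing sequence of nonnegative numbers. We call it *paired* if $s_{2i-1}=s_{2i}$ for all $i$. The singular values of a real skew-symmetric matrix are paired. Put $\mu_k=(s_1+\dots+s_k)/k$, and define $\sigma_k$ and $\Phi$ by (1.1), where the term $k=1$ of the maximum is $\tau$.

The sequence $\sigma$ is known as the Calderón transform of $s$. Since $\sigma_k=\sum_{j\le p}s_j/\max\{j,k\}$, we have
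$$\sigma_k\le\sigma_j\le\frac kj\,\sigma_k\qquad(j\le k).\tag{2.2}$$
Since $\sum_{k<j\le4k+1}1/j<2$, we also have
$$\sigma_k\le3\mu_k+\sum_{j=4k+2}^p\frac{s_j}j.\tag{2.3}$$

The function $\Phi$ is nondecreasing in $\tau$, in $p$, and in each $s_j$. If $\tau>\sigma_1/e$, then $\tau\le\Phi(\tau)\le e\tau$. For smaller $\tau$, a single index determines its size.

**Lemma 2.1.** *Let $0<\tau\le\sigma_1/e$, $\beta=\log(\sigma_1/\tau)$, and $k=\min\{p,\lceil\beta\rceil\}$. Then*
$$\sigma_ke^{-\beta/k}\le\Phi(\tau)\le6\,\sigma_ke^{-\beta/k}.$$

*Proof.* The $j$th term in (1.1) is $\sigma_je^{-\beta/j}(\sigma_1/\sigma_j)^{1/j}$. By (2.2) the last factor lies between $1$ and $j^{1/j}\le2$. If $j>k$, then $k\ge\beta$, and so $\sigma_je^{-\beta/j}\le\sigma_k\le e\,\sigma_ke^{-\beta/k}$. If $j<k$, put $u=k/j$. Since $\beta/k\ge1/2$,
$$\sigma_je^{-\beta/j}\le ue^{-(u-1)/2}\,\sigma_ke^{-\beta/k}\le2\sigma_ke^{-\beta/k}.\qquad\square$$

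The lemma and its proof remain valid for $p=\infty$, with a supremum in (1.1), provided $\sigma_1<\infty$.

We conclude with a known theorem on triangular truncation. It goes back to Matsaev and to Gohberg and Krein [3]; for the formulation by the Calderón transform, see Sukochev, Tulenov, and Zanin [12]. We include a proof of the matrix version that we need.

**Theorem 2.2.** *There is an absolute constant $c_0\ge1$ with the following property. If $B$ is upper triangular of order $p$ and $s_j(\operatorname{sk}B)\le s_j$ for all $j$, then the strictly upper triangular part $N$ of $B$ satisfies $s_j(N)\le c_0\sigma_j$ for $j\le p$.*

*Proof.* Let $\mathcal TK$ denote the strictly upper triangular part of $K$. We first show that
$$s_j(\mathcal TK)\le\frac Cj\sum_i s_i(K).\tag{2.4}$$
By splitting $K$ into four semidefinite parts and using (2.1), we may assume that $K$ is positive semidefinite with trace one. Let $G=\mathcal TK-(\mathcal TK)^H$, and let $Z(u)=I+j(uK+G)$ for $0\le u\le1$. The Hermitian part of $Z(u)$ is positive definite, and hence so is that of its inverse. Therefore
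$$\frac d{du}\log|\det Z(u)|=j\operatorname{Re}\operatorname{tr}\bigl(KZ(u)^{-1}\bigr)\ge0.$$
Since $G$ is skew-Hermitian and $Z(1)$ is triangular,
$$\bigl(1+j^2s_j(G)^2\bigr)^{j/2}\le|\det Z(0)|\le|\det Z(1)|=\prod_i(1+jK_{ii})\le e^j.$$
Thus $s_j(G)\le e/j$. The $j$th singular values of $K$ and $\operatorname{diag}K$ are at most $1/j$, and $2\mathcal TK=G+K-\operatorname{diag}K$. This proves (2.4).

Now write $\operatorname{sk}B=K'+K''$, where $K'$ consists of the $k$ leading terms of the singular value decomposition. By (2.4), $s_k(\mathcal TK')\le C\mu_k$. For a suitable partial isometry $Z$ of rank $k$, von Neumann's trace inequality gives
$$k\,s_k(\mathcal TK'')\le\operatorname{tr}(Z^H\mathcal TK'')=\operatorname{tr}\bigl((\mathcal TZ)^HK''\bigr)\le\sum_{j\le p}s_j(\mathcal TZ)\,s_{k+j}.$$
The Frobenius norm of $\mathcal TZ$ is at most $\sqrt k$, so its first $k$ singular values have sum at most $k$. The others satisfy $s_j(\mathcal TZ)\le Ck/j$ by (2.4). Hence $s_k(\mathcal TK'')\le C\sigma_k$. Since $N=2\mathcal T(\operatorname{sk}B)$, we obtain $s_{2k-1}(N)\le C\sigma_k$, and (2.2) completes the proof. $\square$

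## 3. The setting

Let $AX=XL$, where the $\ell$ columns of $X$ form an orthonormal basis of $\mathcal X$. Let $W$ be an orthonormal basis of a subspace $\mathcal W$ of dimension $p$, and let $B=W^HAW$. We assume that
$$\epsilon=\sin\angle(\mathcal X,\mathcal W)=\|(I-WW^H)X\|<1,$$
and we set
$$\tau=\frac{\epsilon}{\sqrt{1-\epsilon^2}}\,\|A\|.$$

Two facts connect $B$ with $A$. First, $\operatorname{sk}B=W^H(\operatorname{sk}A)W$, so that
$$s_j(\operatorname{sk}B)\le s_j(\operatorname{sk}A).\tag{3.1}$$
Second, by [6, Theorem 4.1] there is a matrix $E$ with
$$\|E\|\le\tau\quad\text{and}\quad\Lambda(L)\subset\Lambda(B+E).\tag{3.2}$$
Indeed, the singular values of $Y=W^HX$ are at least $\sqrt{1-\epsilon^2}$, and $YL-BY=W^HA(I-WW^H)X$. Thus $E=(YL-BY)Y^\dagger$ satisfies $\|E\|\le\tau$ and $(B+E)Y=YL$. Both facts hold equally when $A$ is a bounded operator on a Hilbert space with compact skew part.

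When $\ell=1$ we write $(\lambda,x)$ for $(L,X)$. In that case $M$ denotes the compression of $A$ to $x^\perp$, and $\operatorname{sep}(\lambda,M)$ is the smallest singular value of $M-\lambda I$.

## 4. The attainable Ritz values

We begin with the case in which only the norm of $A$ is known. Here the possible Ritz values can be described completely. The appropriate distance is the pseudo-hyperbolic one, which Szehr and Müller-Hermes [13] have used for spectral variation bounds.

**Theorem 4.1.** *Let $|\lambda|<1$ and $0<\epsilon<1$. The following statements about complex numbers $\nu_1,\dots,\nu_p$ are equivalent.*

1. *There are a complex matrix $A$ with $\|A\|\le1$ and eigenpair $(\lambda,x)$, and a subspace $\mathcal W$ of dimension $p$ with $\sin\angle(x,\mathcal W)=\epsilon$, whose Ritz values are $\nu_1,\dots,\nu_p$.*
2. *Every $|\nu_j|\le1$, and*
$$\prod_{j=1}^p\left|\frac{\lambda-\nu_j}{1-\bar\nu_j\lambda}\right|\le\frac{\epsilon}{\sqrt{1-|\lambda|^2+|\lambda|^2\epsilon^2}}.\tag{4.1}$$

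*Proof.* Let $\rho_j$ be the $j$th factor in (4.1). Assume the first statement. Clearly $|\nu_j|\le1$. Choose $W$ so that $B$ is upper triangular with diagonal $\nu_1,\dots,\nu_p$, and write $x=Wy+\epsilon w$, where $w$ is a unit vector orthogonal to $\mathcal W$.

Let $T_j$ be the submatrix of $W^HA(W\ \ w)$ obtained by deleting the first $j-1$ rows and columns, and let $x_j=(y_j,\dots,y_p,\epsilon)^T$. Then $\|T_j\|\le1$ and
$$T_je_1=\nu_je_1,\qquad T_jx_j=\lambda(y_j,\dots,y_p)^T.\tag{4.2}$$
Put $g_j=(1-|\lambda|^2)\|x_j\|^2+|\lambda|^2\epsilon^2$, so that
$$g_1=1-|\lambda|^2+|\lambda|^2\epsilon^2,\qquad g_{p+1}=\epsilon^2,\qquad g_j-g_{j+1}=(1-|\lambda|^2)|y_j|^2.\tag{4.3}$$
Comparing Gram matrices, we see that a map satisfying (4.2) is contractive on $\operatorname{span}\{e_1,x_j\}$ if and only if
$$|1-\bar\nu_j\lambda|^2|y_j|^2\le(1-|\nu_j|^2)g_j.$$
Since $1-\rho_j^2=(1-|\nu_j|^2)(1-|\lambda|^2)/|1-\bar\nu_j\lambda|^2$, this is the same as
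$$\rho_j^2\le g_{j+1}/g_j.\tag{4.4}$$
Multiplying these inequalities gives (4.1).

Conversely, the second statement allows us to choose $g_1\ge\dots\ge g_{p+1}$ satisfying (4.4), with the end values in (4.3). Define $y_j\ge0$ by (4.3). Then $\|x_1\|=1$.

We will use the following consequence of the Hahn–Banach theorem. If $\|R\|\le1$ and a linear functional $f$ satisfies $|f(v)|^2\le\|v\|^2-\|Rv\|^2$ on a subspace, then $f$ extends to a row that can be adjoined to $R$ without raising the norm above one.

Start with the empty matrix $T_{p+1}$. By (4.4), for $j=p,\dots,1$ we can adjoin a first row to $(0\ \ T_{j+1})$ to obtain a contraction $T_j$ satisfying (4.2). Finally, $|\lambda\epsilon|^2\le1-\|T_1x_1\|^2$, so we can adjoin a last row to $T_1$ to obtain a contraction $A$ with $Ax_1=\lambda x_1$. Take for $\mathcal W$ the span of the first $p$ coordinate vectors. $\square$

For $\lambda=0$ the theorem says that the largest possible distance to the nearest Ritz value is exactly $\epsilon^{1/p}$. Any bound that is useful for large $p$ must therefore draw on more than the norm of $A$.

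## 5. The convergence of Ritz values

We now bring in the skew part. We first show that an approximate eigenvalue of $B$ lies near an exact one, and then apply (3.2).

**Theorem 5.1.** *Let $B$ be of order $p$ with $s_j(\operatorname{sk}B)\le s_j$ for all $j$. If the smallest singular value of $zI-B$ is at most $\tau$, then*
$$\operatorname{dist}(z,\Lambda(B))\le C\,\Phi(\tau).$$

*Proof.* Let $d$ be the distance in question, and assume $d>0$. We may take $B=D+N$ in Schur form, with $D$ diagonal and $N$ strictly upper triangular. Then $zI-B=(zI-D)(I-V)$, where $V=(zI-D)^{-1}N$ is nilpotent. Using Theorem 2.2, we have
$$d\le\tau\|(I-V)^{-1}\|,\qquad s_j(V)\le c_0\sigma_j/d.$$

Suppose first that $d<4c_0\sigma_p$. Since $\det(I-V)=1$, it follows from (2.2) that
$$\|(I-V)^{-1}\|=\prod_{j<p}s_j(I-V)\le\prod_{j<p}\frac{5c_0\sigma_j}d\le\left(\frac{5c_0\sigma_p}d\right)^{p-1}\frac{p^p}{p!}\le\left(\frac{5ec_0\sigma_p}d\right)^{p-1}.$$
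Hence $d\le C\tau^{1/p}\sigma_p^{1-1/p}$.

Otherwise let $k$ be the least index with $4c_0\sigma_k\le d$. If $k=1$, then $\|V\|\le1/4$ and $d\le4\tau/3$. Let $k\ge2$. Then
$$d<4c_0\sigma_{k-1}\le8c_0\sigma_k,\qquad s_j(V)\le\frac k{4j}\quad(j\le k).\tag{5.1}$$
Write $V=F+G$, where $F$ consists of the $k-1$ leading terms of the singular value decomposition, so that $\|G\|\le1/4$. For $|t|\le2$,
$$I-tV=(I-tG)(I-F_t),\qquad F_t=t(I-tG)^{-1}F.$$
The matrix $F_t$ has rank less than $k$, and $s_j(F_t)\le k/j$. Hence any product of leading singular values of $I-F_t$ is at most
$$\prod_{j\le k}(1+k/j)=\binom{2k}k\le4^k.$$

The analytic function $f(t)=\det(I-F_t)$ has no zeros in $|t|\le2$, because $V$ is nilpotent. Moreover $f(0)=1$ and $|f|\le4^k$. Harnack's inequality, applied to the nonnegative harmonic function $\log(4^k/|f|)$, gives $|f(1)|\ge4^{-2k}$. Therefore $\|(I-F_1)^{-1}\|\le4^{3k}$, and $d\le2\cdot64^k\tau$. Together with (5.1) this yields
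$$d^k\le2\cdot64^k\,\tau\,(8c_0\sigma_k)^{k-1},$$
so that $d\le C\tau^{1/k}\sigma_k^{1-1/k}$. $\square$

**Corollary 5.2.** *In the setting of Section 3, let $s_j(\operatorname{sk}A)\le s_j$ for all $j$. Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $L$ and $\nu_1,\dots,\nu_p$ the Ritz values. Then there are distinct indices $j_1,\dots,j_\ell$ such that*
$$|\lambda_i-\nu_{j_i}|\le C(2\ell-1)\,\Phi(\tau),\qquad i=1,\dots,\ell.$$

*Proof.* Let $E$ be as in (3.2). By (3.1) and Theorem 5.1, the eigenvalues of $B+tE$, $0\le t\le1$, lie in the union of the closed disks of radius $r=C\Phi(\tau)$ about the $\nu_j$. By continuity, a connected component made of $m$ disks contains exactly $m$ eigenvalues of $B+E$. It therefore contains at most $\min\{m,\ell\}$ of the $\lambda_i$.

Every point of this component belongs to a connected union of $\min\{m,\ell\}$ of its disks, and is within $(2\ell-1)r$ of all their centers. The indices can thus be chosen one at a time. $\square$

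No separation or diagonalizability is assumed. For Hermitian $A$ we have $\Phi(\tau)=\tau$. Lemma 2.1 gives the following orders of $\Phi(\tau)$ in other cases, where $p\ge2$ and $\beta=\log(\sigma_1/\tau)\ge1$. In the middle row the constants depend on $a$.

| Singular values of the skew part | $p\le\beta$ | $p\ge\beta$ |
|---|---|---|
| $\delta,\delta,0,0,\dots$ | $\delta p^{-1}(\tau/\delta)^{1/p}$ | $\delta/\beta$ |
| $\delta j^{-a}$, $0<a<1$ | $\delta p^{-a}(\tau/\delta)^{1/p}$ | $\delta/\beta^{a}$ |
| $\delta,\delta,\delta,\dots$ | $\delta(\tau/\delta)^{1/p}$ | $\delta\,(1+\log(p/\beta))$ |

The bound passes to refined Ritz vectors. Let $\ell=1$ and $\epsilon\le1/2$, and let $\hat x$ be the refined Ritz vector for the Ritz value nearest a simple eigenvalue $\lambda$. Then Corollary 5.2 and [6, Theorem 7.1] give
$$\sin\angle(x,\hat x)\le C\,\Phi(\tau)/\operatorname{sep}(\lambda,M).$$

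## 6. Two families of matrices

To show that Theorem 5.1 is sharp, we need a matrix whose resolvent is exponentially large in $k$ at a distance of order $\sigma_k$ from its spectrum. The two sums that make up $\sigma_k$ call for different constructions. The first accounts for the mean $\mu_k$.

**Lemma 6.1.** *Let $s$ be paired with $s_1>0$, let $k\ge1$, and put $\gamma=\mu_k/16$. There is a real strictly upper triangular matrix $N$ of order $k$ such that $\|N\|\le s_1$, $s_j(\operatorname{sk}N)\le s_j$ for all $j$, and*
$$|e_1^T(zI-N)^{-1}e_k|\ge\frac1\gamma\left(\frac\gamma{2|z|}\right)^k\qquad(0<|z|\le\gamma/4).\tag{6.1}$$

*Proof.* Let $J$ be the nilpotent upper Jordan block of order $m$, and put
$$N_m=J(I+J^2)^{-1}=J-J^3+J^5-\cdots.$$
Then $\|N_m\|\le m/2$. The $(a,b)$ entry of $N_m-N_m^T$ is $\sin((b-a)\pi/2)$, so $\operatorname{sk}N_m$ has rank at most two. Furthermore,
$$(zI-N_m)^{-1}=z^{-1}I+z^{-2}J(I-z^{-1}J+J^2)^{-1}.$$
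For $m=1$ this is $z^{-1}$. For $m\ge2$, the generating function of the Chebyshev polynomials of the second kind shows that its $(1,m)$ entry is
$$z^{-2}\prod_{j=1}^{m-2}\Bigl(z^{-1}-2\cos\frac{j\pi}{m-1}\Bigr).$$
In both cases this corner entry has modulus at least $(2|z|)^{-m}$ when $0<|z|\le1/4$.

Since $\sum_{i\le k}s_{4i-3}\ge k\mu_k/4$, we have $\sum_{i\le k}\lfloor s_{4i-3}/(2\gamma)\rfloor\ge k$. Hence there are integers $m_1\ge\dots\ge m_r\ge1$ with sum $k$ and $2\gamma m_i\le s_{4i-3}$. Set
$$N=\gamma\bigl(\operatorname{diag}(N_{m_1},\dots,N_{m_r})+F\bigr),$$
where $F$ has ones in the $r-1$ superdiagonal positions joining consecutive blocks and zeros elsewhere. The corner entry of the resolvent of $N/\gamma$ is the product of the corner entries for the blocks. This gives (6.1). Also $\|N\|\le\gamma(m_1/2+1)\le s_1$.

The matrix $\operatorname{sk}F$ has norm at most one and rank at most $2r-2$. By (2.1),
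$$s_{2i-1}(\operatorname{sk}N)\le\begin{cases}\gamma(m_i/2+1)\le s_{4i-3},&i\le r,\\ \gamma\le s_{4r-3},&r<i<2r,\\0,&i\ge2r.\end{cases}$$
Each of these bounds is at most $s_{2i-1}$. The even indices follow because both sequences are paired. $\square$

The second construction accounts for the tail of $\sigma_k$. It starts from a nilpotent matrix whose symmetric part is much larger than its skew part, a classical device (see [3, 7]). That matrix has an approximate eigenvector far from its spectrum, but the residual is only as small as the skew part. We couple $k$ copies of it in a way that makes the residual exponentially small and leaves the spectrum unchanged.

**Lemma 6.2.** *Let $k\ge2$, $p\ge4k$, and $s_{4k}>0$. There are a real matrix $B$ of order at most $p$, a real unit vector $y$, and a number*
$$\theta\ge\frac1{50}\sum_{j=4k}^p\frac{s_j}j$$
*such that every eigenvalue of $B$ equals $-\theta$, $\|B\|\le26\theta$, $s_j(\operatorname{sk}B)\le s_j$ for all $j$, and*
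$$\|By\|\le3^{-k}s_1,\qquad\|B^Ty\|\le3^{-k}s_1.$$

*Proof.* Let $n=\lfloor p/(4k)\rfloor$ and $q=4n$. For $i=1,\dots,n$ put $t_i=s_{4ki}/25$ and $\varphi_i=(2i-1)\pi/q$. Let $N$ be the strictly upper triangular matrix of order $q$ with
$$N_{ab}=\frac4q\sum_{i=1}^nt_i\sin((b-a)\varphi_i)\qquad(a<b).$$
The $2n$ vectors $(\cos a\varphi_i)_a$ and $(\sin a\varphi_i)_a$ are orthogonal, each of squared norm $q/2$. Hence the singular values of $\operatorname{sk}N$ are $t_1,t_1,\dots,t_n,t_n$, followed by zeros.

We have $\sum_{h=1}^{q-1}(q-h)\sin h\varphi_i=(q/2)\cot(\varphi_i/2)$, and $\cot\alpha\ge\pi/(4\alpha)$ for $0<\alpha\le\pi/4$. The Rayleigh quotient of $N$ at the vector of ones is therefore
$$\frac2q\sum_it_i\cot\frac{\varphi_i}2\ge\sum_i\frac{t_i}{2i-1}\ge\frac1{50}\sum_{i=1}^n\frac{s_{4ki}}i\ge\frac1{50}\sum_{j=4k}^p\frac{s_j}j.$$
The norm $\rho$ of the symmetric part of $N$ is at least this large. After changing the sign of $N$ if necessary, we may assume that this symmetric part has a real unit eigenvector $\xi$ with eigenvalue $\rho$. Put
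$$\theta=\rho+t_1,\qquad G=N-\theta I,\qquad u=-G\xi/t_1,\qquad v=-G^T\xi/t_1.$$
The vectors $u$ and $v$ are $\xi\mp(\operatorname{sk}N)\xi/t_1$. Hence $u^T\xi=v^T\xi=1$ and $\|u\|,\|v\|\le\sqrt2$.

We next build the coupling. Let $R$ be of order $k-1$, with superdiagonal entries $9$, with last row $-(9^{2-k},\dots,9^{-1},1)$, and with zeros elsewhere. It is diagonally similar to the companion matrix of $1+z+\dots+z^{k-1}$, and the $(1,k-1)$ entry of the adjugate of $zI-R$ is $9^{k-2}$. With $\delta=3^{2-k}$, the matrix
$$T=\begin{pmatrix}1&\delta e_1^T\\-\delta e_{k-1}&R\end{pmatrix}$$
has characteristic polynomial $(z^k-1)+\delta^29^{k-2}=z^k$. Thus $T$ is nilpotent, although $\|Te_1-e_1\|=\|T^Te_1-e_1\|=\delta$. Also $\|T\|\le12$.

Now set
$$B=I_k\otimes G+t_1\,T\otimes uv^T,\qquad y=e_1\otimes\xi.$$
The order of $B$ is $kq\le p$. Triangularizing $T$ makes $B$ block triangular with diagonal blocks $G$, so its only eigenvalue is $-\theta$. We have $\|B\|\le2\theta+24t_1\le26\theta$. Moreover,
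$$By=t_1(Te_1-e_1)\otimes u,\qquad B^Ty=t_1(T^Te_1-e_1)\otimes v,$$
and both vectors have norm at most $\sqrt2\,t_1\delta\le3^{-k}s_1$.

Finally, $\operatorname{sk}B$ is the sum of $I_k\otimes\operatorname{sk}N$ and a matrix of rank at most $2k$ and norm at most $24t_1$. For $j\le2k$ this gives $s_j(\operatorname{sk}B)\le25t_1\le s_j$. For $2ki<j\le2k(i+1)$ with $1\le i\le n$, it gives $s_j(\operatorname{sk}B)\le t_i\le s_{4ki}\le s_j$. The remaining singular values vanish. $\square$

## 7. The worst case for matrices

We now realize these matrices as Rayleigh quotients. The eigenvalue being approximated will be well conditioned, so the loss of accuracy is due entirely to the Rayleigh–Ritz procedure.

**Theorem 7.1.** *Let $p\ge2$ and $0<\tau\le1$, and let $s$ be paired with $s_1\le1$. There are a real matrix $A$ of order $2p$ with a simple eigenpair $(0,x)$, and a real subspace $\mathcal W$ of dimension $p$, such that*
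$$\|A\|\le1,\qquad s_j(\operatorname{sk}A)\le s_j\ \ (j\ge1),\qquad\operatorname{sep}(0,M)\ge\tfrac12,\qquad\tan\angle(x,\mathcal W)\le\tau,$$
*and every Ritz value $\nu$ satisfies*
$$|\nu|\ge c\,\min\{1,\Phi(\tau)\}.\tag{7.1}$$

*Proof.* We first find a real matrix $B$ of order $p$, whose eigenvalues satisfy (7.1), and a real unit vector $y$ such that
$$\|B\|\le\tfrac1{10},\qquad y^TBy=0,\qquad\|By\|\le\tau,\qquad s_j(\operatorname{sk}B)\le s_j.\tag{7.2}$$
A matrix of smaller order will do, since we can append a diagonal block $I/10$.

If $\Phi(\tau)\le3072\,\tau$, take $B=\frac\tau{10}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $y=e_1$. Otherwise Lemma 2.1 applies. In its notation,
$$\psi:=\sigma_ke^{-\beta/k}\ge\Phi(\tau)/6>512\,\tau,$$
and in particular $k\ge2$. There are two cases.

If $\mu_k\ge\sigma_k/4$, take $N$ from Lemma 6.1 and put $\theta=(\gamma/4)e^{-\beta/k}$ and $B=N-\theta I$. By (6.1), the smallest singular value of $B$ is at most $\gamma2^{-k}e^{-\beta}\le\tau$. Let $y$ be a corresponding right singular vector.

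If $\mu_k<\sigma_k/4$, then $\sum_{j=4k}^ps_j/j\ge\sigma_k/4$ by (2.3). Hence $p\ge4k$, $s_{4k}>0$, and $k=\lceil\beta\rceil$. Take $B$, $y$, and $\theta$ from Lemma 6.2. Then $\theta\ge\sigma_k/200$ and $\|By\|\le e^{-\beta}\sigma_1=\tau$.

In both cases the only eigenvalue of $B$ is $-\theta$, where $\theta\ge\psi/256>2\tau$, and $\|B\|\le26\max\{1,\theta\}$. Subtract $(y^TBy)I$ from $B$. This leaves the skew part unchanged, does not increase $\|By\|$, and moves the eigenvalue by at most $\tau<\theta/2$. Dividing the result by $270\max\{1,\theta\}$ gives (7.1) and (7.2).

Now put $Q=I-yy^T$ and
$$A=\begin{pmatrix}B&Q\\Q&yy^T\end{pmatrix},\qquad x=\frac1{\sqrt{1+\|By\|^2}}\begin{pmatrix}y\\-By\end{pmatrix},\qquad W=\begin{pmatrix}I\\0\end{pmatrix}.$$
Then $Ax=0$, $W^TAW=B$, $\tan\angle(x,\mathcal W)=\|By\|$, and $\operatorname{sk}A=\operatorname{diag}(\operatorname{sk}B,0)$.

The symmetric matrix $A_0=A-\operatorname{diag}(B,0)$ has the null vector $(y^T,0)^T$, and its other eigenvalues are $\pm1$. The sine of the angle between this vector and $x$ is at most $1/10$, and $\|A_0x\|\le1/10$. For a unit vector $w\perp x$ it follows that
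$$\|(I-xx^T)Aw\|\ge\|A_0w\|-|x^TA_0w|-\|B\|\ge\sqrt{0.99}-0.2>\tfrac34.$$
Thus $\operatorname{sep}(0,M)>3/4$, and the eigenvalue is simple. Since $\|A\|\le11/10$, the matrix $\frac{10}{11}A$ has all the required properties. $\square$

Corollary 5.2 and the trivial bound $2\|A\|$ give the opposite inequality. Hence, for the data in Theorem 7.1, the worst distance from the eigenvalue to the nearest Ritz value lies between two absolute multiples of $\min\{1,\Phi(\tau)\}$.

## 8. The worst case for a fixed operator

In Theorem 7.1 the matrix changes with the angle. We now fix $A$ and vary only the subspace. So that $p$ can be arbitrarily large, we take $A$ to be a bounded operator on a real Hilbert space. For a real eigenpair $(\lambda,x)$ with $\|x\|=1$, define
$$\omega(\epsilon)=\sup\bigl\{\operatorname{dist}(\lambda,\Lambda(W^TAW)):\ \dim\mathcal W<\infty,\ \sin\angle(x,\mathcal W)\le\epsilon\bigr\}.$$
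In this section the constants may depend on $A$ and $x$.

**Theorem 8.1.** *Suppose that $S=\operatorname{sk}A$ is compact and has rank greater than two, and that the symmetric part of $A$ has points of essential spectrum on both sides of $\lambda$. Let $\sigma_k\in(0,\infty]$ be formed from $s_j=s_j(S)$ with $p=\infty$. Then for all sufficiently small $\epsilon>0$,*
$$c\,\min\{1,\sigma_k\}\le\omega(\epsilon)\le C\,\min\{1,\sigma_k\},\qquad k=\lceil\log(1/\epsilon)\rceil.$$

The proof requires a way of finding a prescribed matrix, to any accuracy, among the Rayleigh quotients of $A$. After a shift we may assume $\lambda=0$. Let $\mathcal N=\{x,Sx\}^\perp$. Since $A^Tx=-2Sx$, we have $x^TAw=0$ for all $w\in\mathcal N$.

**Lemma 8.2.** *Under the hypotheses of Theorem 8.1, with $\lambda=0$, there is a constant $\kappa\in(0,1)$ with the following property. Let $B$ be a real matrix of order $p$, let $y$ be a real unit vector, let $U:\mathbb R^p\to\mathcal N$ be linear, and let $0<\epsilon<1$. If*
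$$U^TSU=\operatorname{sk}B,\qquad\|B\|,\|U\|\le\kappa,\qquad\|By\|,\|Uy\|\le\kappa\epsilon^2,$$
*then $\omega(\epsilon)\ge\operatorname{dist}(0,\Lambda(B))$.*

*Proof.* Let $a_-<0<a_+$ lie in the essential spectrum of the symmetric part of $A$. Put $a=\min\{a_+,-a_-\}$ and $\kappa=a/(2(1+\|A\|+a))$. The matrices
$$G=B-U^TAU,\qquad P=I-(1-\epsilon^2)yy^T-U^TU$$
are symmetric. The matrices $E_\pm=\pm G-aU^TU$ satisfy $\|E_\pm\|\le a/2$ and $\|E_\pm y\|\le a\epsilon^2/2$. Hence for $v=\alpha y+v'$ with $v'\perp y$,
$$v^TE_\pm v\ge-\tfrac a2\epsilon^2\bigl(\alpha^2+2|\alpha|\|v'\|\bigr)-\tfrac a2\|v'\|^2\ge-a\bigl(\epsilon^2\alpha^2+\|v'\|^2\bigr).$$
This says that both matrices $aP\pm G$ are positive semidefinite, and therefore so is $P$. We may thus define
$$Z_+=\left(\frac{G-a_-P}{a_+-a_-}\right)^{1/2},\qquad Z_-=\left(\frac{a_+P-G}{a_+-a_-}\right)^{1/2}.$$
They satisfy $Z_+^2+Z_-^2=P$ and $a_+Z_+^2+a_-Z_-^2=G$.

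Let $\eta>0$. By Weyl's criterion and the compactness of $S$, there are isometries $V_\pm$ defined on $\mathbb R^p$ with $\|AV_\pm-a_\pm V_\pm\|\le\eta$. Their ranges can be taken orthogonal to each other, to $x$, and to the ranges of $U$ and $AU$. Set
$$W=\sqrt{1-\epsilon^2}\,xy^T+U+V_+Z_++V_-Z_-.$$
Then $W^TW=I$ and $\|W^Tx\|=\sqrt{1-\epsilon^2}$, while
$$W^TAW=U^TAU+G+O(\eta)=B+O(\eta).$$
The result follows on letting $\eta\to0$. $\square$

*Proof of Theorem 8.1.* We always have $\omega\le2\|A\|$. If $\sigma_1<\infty$, Corollary 5.2 and Lemma 2.1 give $\omega(\epsilon)\le C\sigma_{\lceil\beta\rceil}$, where $\beta=\log(\sigma_1/\tau)\ge k/2$ for small $\epsilon$. The upper bound now follows from (2.2).

For the lower bound, let $S'$ be the compression of $S$ to $\mathcal N$, and mark the quantities formed from its singular values with a prime. If $S'$ were zero, the form defined by $S$ would vanish on $\mathcal N+\operatorname{span}\{x\}=(Sx)^\perp$, and $S$ would have rank at most two. Hence $s_1'>0$. Since $s_{j+4}\le s_j'$ and $\sigma_m'\ge s_1'/m$,
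$$\sigma_m\le(1+4s_1/s_1')\,\sigma_m'\qquad(m\ge1).\tag{8.1}$$

Write $S'$ in the canonical form $\sum_is_{2i}'(u_i'v_i'^T-v_i'u_i'^T)$ with orthonormal vectors. Let $K=\sum_it_i(u_iv_i^T-v_iu_i^T)$ be a real skew-symmetric matrix in the same form, with $0<t_i\le hs_{2i}'$ for some $h>0$. Then
$$U=\sum_i\sqrt{t_i/s_{2i}'}\,\bigl(u_i'u_i^T+v_i'v_i^T\bigr)\tag{8.2}$$
satisfies $U^TSU=K$ and $\|U\|\le\sqrt h$, and it vanishes on the null space of $K$.

Fix $h=\kappa^2/(4\max\{1,s_1'\})$, and let $m\ge2$. We claim that
$$\omega(e^{-m/4})\ge c\mu_m'\qquad\text{and}\qquad\omega(e^{-m/4})\ge c\min\Bigl\{1,\sum_{j\ge4m}\frac{s_{j+2}'}j\Bigr\}.\tag{8.3}$$

For the first inequality, apply Lemma 6.1 with index $m$ to the sequence $hs'$, obtaining $N$ and $\gamma=h\mu_m'/16$. Put $\delta=2^{-m}\gamma$ and $w=e_1+e_m$, and let
$$B=\begin{pmatrix}0&\delta w^T\\\delta w&N\end{pmatrix}.$$
If $g(z)$ is the corner entry in (6.1), then
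$$\det(zI-B)=\delta^2z^{m-1}\bigl(z^2/\delta^2-2-zg(z)\bigr).$$
For $0<|z|\le\gamma/16$ we have $|zg(z)|\ge8^{m-1}/2\ge4$ and $|z|^2/\delta^2\le4^m/256\le|zg(z)|/4$. Hence
$$|\det(zI-B)|\ge\tfrac14\delta^2|z^mg(z)|\ge\delta^2\gamma^{m-1}2^{-m-2}.$$
By continuity this also holds at $z=0$, so $B$ has no eigenvalue in $|z|\le\gamma/16$.

Let $y$ be the first coordinate vector. Then $\|B\|\le\kappa$, $\|By\|\le2^{-m}\kappa$, and $(\operatorname{sk}B)y=0$. Take $U$ from (8.2) with $K=\operatorname{sk}B$, so that $Uy=0$. Lemma 8.2 gives the first inequality in (8.3).

For the second we may assume $s_{4m+2}'>0$. Apply Lemma 6.2 with index $m$ and any $p\ge4m$ to the sequence $(hs_{j+2}')_{j\ge1}$, and multiply the resulting matrix by $\min\{1,\kappa/(26\theta)\}$. We obtain $B$ and $y$ with $\|B\|\le\kappa$ and
$$\|By\|,\ \|B^Ty\|\le3^{-m}hs_1',\qquad\operatorname{dist}(0,\Lambda(B))\ge c\min\Bigl\{1,\sum_{j=4m}^p\frac{s_{j+2}'}j\Bigr\}.$$
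With $Q=I-yy^T$ and $b=(\operatorname{sk}B)y$, we have
$$\operatorname{sk}B=Q(\operatorname{sk}B)Q+(by^T-yb^T),\qquad b\perp y,\quad\|b\|\le3^{-m}hs_1'.$$

Represent the first term as in (8.2), using the pairs $(u_i',v_i')$ with $i\ge2$. This gives $U_1$ with $\|U_1\|\le\kappa/2$ and $U_1y=0$. Represent the second term using the pair $(u_1',v_1')$. This gives $U_2$ with $\|U_2\|\le3^{-m/2}\kappa/2$. Since $U_1^TSU_2=0$, the map $U=U_1+U_2$ satisfies the hypotheses of Lemma 8.2 with $\epsilon=e^{-m/4}$. Letting $p\to\infty$ proves the second inequality in (8.3).

By (2.3), (8.1), and (8.3), $\omega(e^{-m/4})\ge c\min\{1,\sigma_m\}$. Take $m=4k$. Then $e^{-m/4}\le\epsilon$, and $\sigma_m\ge\sigma_k/4$ by (2.2). $\square$

Under the hypotheses of the theorem, $\omega(\epsilon)$ has order $1/\log(1/\epsilon)$ whenever $S$ is of trace class. If $s_j(S)$ has order $j^{-a}$ with $0<a<1$, then $\omega(\epsilon)$ has order $(\log(1/\epsilon))^{-a}$. For $a=1$ the order is $\log\log(1/\epsilon)/\log(1/\epsilon)$. None of these rates improves if $\lambda$ is simple and isolated.

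## 9. Discussion

We have asked how far an eigenvalue can be from the nearest Ritz value when its eigenvector makes a given angle with the subspace. When only the norm of $A$ is known, Theorem 4.1 gives the exact answer. When the singular values of the skew part are also known, the error is bounded in terms of $\Phi$, and for real matrices this bound can be improved only by a constant factor.

Lemma 2.1 gives a simple reading of the result. The dimension $p$ in the bound $\epsilon^{1/p}$ is replaced by an effective dimension $k$, which stops growing at about $\log(1/\epsilon)$. The norm of $A$ is replaced by $\sigma_k$. Enlarging the subspace further does harm only through the tail $\sum_{k<j\le p}s_j/j$. Thus a skew part of bounded rank is enough to make the convergence of Ritz values, and of refined Ritz vectors for a well separated eigenvalue, uniform in the dimension. But rank two already rules out any uniform bound by a power of $\epsilon$.

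We have not tried to optimize the absolute constants, and we do not claim that the factor $2\ell-1$ in Corollary 5.2 is necessary. The lower bounds range over all subspaces, and those produced by a particular algorithm may behave better. Finally, Theorem 8.1 uses the symmetry of the spectrum of a real skew-symmetric operator. We have not determined the rate for an individual complex operator that lacks this symmetry.
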